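\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,mathrsfs}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{From Identification to Generic Root-$n$ Estimation in Partially Heterogeneous Holonomic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a nonlinear regression in which every individual is observed once and has a parameter $\theta_i$ of its own, while a parameter $\beta$ is shared. The $\theta_i$ are bounded and need not form subgroups, and the covariates have a density on some box. The regression function is analytic and holonomic, that is, it satisfies a linear differential equation with polynomial coefficients in each argument. Suppose that the distribution of the coefficients would be identified if all of them were random; a weaker condition is enough. We prove that a differential equation then eliminates the $\theta_i$ and yields a root-$n$ consistent, asymptotically normal estimator of $\beta$. This holds for all $\beta$ outside a null set and for an open dense set of limiting distributions of the $\theta_i$. Examples show that holonomy, the identification condition and the exceptional sets cannot be dropped. For multinomial probit with heterogeneous slopes and unknown error covariance, there is no exceptional set and the estimator has a closed form.

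\

{\it Key words:} Nonlinear regression, heterogeneity, group-average, incidental parameters, holonomic function, root-$n$ consistency.
\end{abstract}

\section{Introduction}

A firm that designs individual offers typically sees one decision by each customer. Some effects, such as that of price, may be common to the market, whereas tastes for other attributes differ from person to person. The response is often a purchase indicator, a count or a censored expenditure, so its mean is not linear in the coefficients. This leads to the partially heterogeneous regression
\begin{equation}\label{model}
Y_i=g(V_i;\beta,\theta_i)+\epsilon_i,\quad E[\epsilon_i|V_i]=0,\quad i=1,\cdots,n.
\end{equation}
The function $g$ is known, and the covariate vectors $V_i$ are independent with a common unknown distribution. The homogeneous parameter $\beta\in\mathbb R^p$ is the target. The heterogeneous parameters $\theta_i\in\mathbb R^d$ are unknown constants, as in Neyman and Scott (1948).

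Fusion methods (see, e.g., Ma and Huang, 2017) assume sparsity, meaning that the $\theta_i$ take only a few distinct values. Lin, Lu and Lin (2017) observed that sparsity is not needed for root-$n$ estimation of $\beta$ when $g=x^T\beta+z^T\theta$. Averaging over individuals replaces the $\theta_i$ by their group-average, a single finite-dimensional parameter. They suggested that the method extends to models based on estimating equations. For nonlinear $g$, however, averaging leaves the whole empirical distribution of the $\theta_i$, and recovering that distribution is a severely ill-posed problem.

The literature on mixtures and random coefficients mainly offers identification and consistency; see Kiefer and Wolfowitz (1956), Fox et al.\ (2012), Fox, Kim and Yang (2016) and Gaillac and Gautier (2021). In general, identification does not give the root-$n$ rate (Chamberlain, 2010; Escanciano, 2023). That rate has been obtained from special structure, such as a sufficient statistic for $\theta_i$ (van der Vaart, 1996), an index whose coefficients are wanted only up to scale (Powell, Stock and Stoker, 1989), or a normally distributed random coefficient (Kashaev, 2023). The closest general approach is the functional differencing of Bonhomme (2012), extended by Arga\~naraz and Escanciano (2025). It describes the moment conditions that are free of $\theta_i$ as the solutions of a functional equation. Whether this equation has a nonzero solution, and whether a solution carries information on $\beta$, must still be settled model by model.

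This paper settles both questions for a large class, by deriving the answers from identification. Throughout, $g$ is analytic, the $\theta_i$ are bounded, and the covariates have a density on a box, which may be arbitrarily small. The results are as follows.
\begin{itemize}
\item Let $g$ be holonomic, and suppose that the joint distribution of $(\beta,\theta)$ would be identified if both were random. Then $\beta$ has a root-$n$ consistent and asymptotically normal estimator, without sparsity. The exceptions are a null set of values of $\beta$ and a closed nowhere dense set of distributions of the $\theta_i$ (Theorem 3.4).
\item The conclusion can fail everywhere if $g$ is not holonomic, or if only $\beta$ itself is identified (Theorem 3.6). The exceptional sets can be nonempty.
\item The conditions hold for every index model whose link is holonomic, analytic on the whole space and not a polynomial, provided one homogeneous coefficient has a known sign (Corollary 4.1). For multinomial probit with unknown error covariance we obtain a closed-form estimator that is valid for every distribution of the bounded individual slopes (Theorem 4.2).
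\end{itemize}

Eliminating variables from holonomic functions by counting dimensions is an idea of Lipshitz (1988) and Zeilberger (1990). Our Lemma 5.1 is an elementary version, at generic points, of a zero estimate of Shidlovskii (1989). The estimator is of the smooth-and-match type studied by Gugushvili and Klaassen (2012). The new step is the proof that identification forces the eliminating equations to exist and to vary with every direction of $\beta$. We do not claim efficiency. The logistic link with heterogeneous slopes is not holonomic and is not covered.

Section 2 constructs the equations and the estimator, and Section 3 states the theory. Section 4 treats index models and multinomial probit. All proofs are collected in the appendix.

\section{Methodology}

\subsection{Group-average and elimination}

Let $g$ be real analytic on $\mathscr V\times\mathscr B\times\Theta$, a product of open convex sets. Fix a compact set $\mathscr B_0\subset\mathscr B$ and compact boxes $\mathscr V_0\subset\mathscr V$ and $\Theta_0\subset\Theta$ with nonempty interiors. The letter $G$ always denotes a probability distribution on $\Theta_0$. Write
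$$m_{\beta,G}(v)=\int g(v;\beta,\theta)\,dG(\theta).$$
Let $G_n$ be the empirical distribution of $\theta_1,\cdots,\theta_n$, and call $m_n=m_{\beta,G_n}$ the group-average regression function. Because the $V_i$ have a common distribution,
\begin{equation}\label{avg}
\sum_{i=1}^nE\big[w(V_i)\{Y_i-m_n(V_i)\}\big]=0
\end{equation}
for every bounded $w$ that vanishes outside $\mathscr V_0$. Hence $m_n$ can be estimated by an ordinary regression of $Y$ on $V$.

For a function $m$ of $v$, let $J_Nm=(\partial_v^am)_{|a|\le N}$ be the column of its derivatives of order at most $N$. A matrix $A(v,\beta)$ with analytic entries is called an {\it eliminator} if
\begin{equation}\label{elim}
A(v,\beta)J_Ng(v;\beta,\theta)=0\quad\mbox{for all }v,\beta,\theta.
\end{equation}
Since (\ref{elim}) is linear in $g$, it survives averaging: $A(v,\beta)J_Nm_n(v)=0$. The $\theta_i$ do not appear in the coefficients of this equation. For example, let $v=(x,z)\in\mathbb R^2$ and $g=F(x\beta+z\theta)$, with $F$ the standard normal distribution function. The identity $F''(u)=-uF'(u)$ gives
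$$\partial_x^2m_n+\beta^2(x\,\partial_xm_n+z\,\partial_zm_n)=0.$$

There is a canonical eliminator of each order. Put
$$M_N(v,\beta)=\int_{\Theta_0}(J_Ng)(J_Ng)^T\,d\theta .$$
By analyticity, the column space of $M_N$ is
$$S_N(v,\beta)=\spn\{J_Ng(v;\beta,\theta):\theta\in\Theta\},$$
and the same space is obtained with $\theta\in\Theta_0$. Let $r_N$ be the maximal dimension of $S_N(v,\beta)$, and let $n_N$ be the length of $J_Ng$. Then $\det(\lambda I-M_N)=\lambda^{n_N-r_N}\chi(\lambda)$, where the polynomial $\chi$ has coefficients analytic in $(v,\beta)$. Define
\begin{equation}\label{AN}
A_N=\chi(M_N).
\end{equation}
Every nonzero eigenvalue of $M_N$ is a root of $\chi$. Therefore $A_N$ equals $\chi(0)$ times the orthogonal projection onto $S_N^\perp$. It is an eliminator, and its kernel is exactly $S_N$ wherever $\dim S_N=r_N$. Nothing so far prevents $A_N$ from being zero, or from being uninformative about $\beta$.

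\subsection{Algorithm}

Fix an eliminator $A$ and an infinitely differentiable weight $\omega$ that is positive in the interior of $\mathscr V_0$ and zero elsewhere. Given $\beta$ and a smooth function $m$, let $D$ be the matrix with columns $(\partial A/\partial\beta_k)J_Nm$, $k=1,\cdots,p$, and set
\begin{equation}\label{Omega}
\Omega=\int\omega D^TD\,dv,\qquad q=\sum_{|a|\le N}(-1)^{|a|}\partial_v^a\big(\omega D^TA^{(a)}\big).
\end{equation}
Here $A^{(a)}$ is the column of $A$ that multiplies $\partial_v^am$. Let $\mathscr P_n$ be the space of polynomials of degree at most $\lceil\log^2n\rceil$ in each coordinate of $v$. They are set to zero outside $\mathscr V_0$.

{\it Step 1.} Compute the least squares fit $\widehat m\in\mathscr P_n$ of $Y_i$ on $V_i$.

{\it Step 2.} Keep the values of $\beta$ that are compatible with the fit:
$$\widehat{\mathscr B}=\Big\{\beta\in\mathscr B_0:\min_G\|\widehat m-m_{\beta,G}\|_{L^2(\mathscr V_0)}\le n^{-1/4}\Big\}.$$

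{\it Step 3.} Let $\widehat\beta$ minimize
\begin{equation}\label{crit}
\int\omega(v)\,\|A(v,\beta)J_N\widehat m(v)\|_2^2\,dv
\end{equation}
over $\widehat{\mathscr B}$. If this set is empty, take any point of $\mathscr B_0$.

{\it Step 4.} Evaluate (\ref{Omega}) at $(\widehat\beta,\widehat m)$ to obtain $\widehat\Omega$ and $\widehat q$. Let $\widehat w\in\mathscr P_n^p$ solve $n^{-1}\sum_i\widehat w(V_i)P(V_i)=\int\widehat qP\,dv$ for all $P\in\mathscr P_n$. Estimate the asymptotic covariance by
\begin{equation}\label{sand}
\widehat\Omega^{-1}\Big[\frac1n\sum_{i=1}^n\widehat w(V_i)\widehat w(V_i)^T\{Y_i-\widehat m(V_i)\}^2\Big]\widehat\Omega^{-1}.
\end{equation}

{\bf Remark 2.1.} {\it The minimization in Step 2 is convex in $G$, and its only role is to exclude distant zeros of (\ref{crit}). The procedure needs neither a consistent estimator of $G_n$ nor an estimator of the covariate density.}

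\section{Theoretical properties}

We use three conditions. The true parameters may change with $n$, so that the conclusions are locally uniform.

\begin{itemize}
\item[{\it C1}.] The pairs $(V_i,\epsilon_i)$ are independent, and $E[\epsilon_i^4|V_i]$ is bounded by a constant. On $\mathscr V_0$, the fixed common distribution of the $V_i$ has a density $f$ that is bounded away from zero and infinity. The true value $\beta_n$ converges to an interior point $\beta^0$ of $\mathscr B_0$. The $\theta_i$ lie in $\Theta_0$, and $G_n$ converges weakly to some $G^0$.

\item[{\it C2}.] The function $g$ is nonzero and holonomic: its partial derivatives of all orders in $(v,\beta,\theta)$ span a finite-dimensional space over the field of rational functions.

\item[{\it C3}.] Let $t\mapsto\beta(t)$ be any arc, that is, a one-to-one analytic map of an open interval $I$ into $\mathscr B$. Let $P$ and $P'$ be compactly supported distributions of $(t,\theta)$ on $I\times\Theta$. If
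$$\int\varphi(t)\,g(v;\beta(t),\theta)\,d(P-P')=0\quad\mbox{for all }v\in\mathscr V$$
holds for $\varphi=1$, then it holds for every continuous $\varphi$.
\end{itemize}

Functions satisfying {\it C2} are also called D-finite. They include algebraic functions, exponentials of polynomials, and the normal and Student distribution functions. The class is closed under sums, products and algebraic substitutions (Lipshitz, 1989).

Condition {\it C3} says that, if $\beta$ varied across individuals along an arc, the contribution of each part of the arc to the regression function would be identified. It is implied by the usual identification condition for random coefficient models:
\begin{itemize}
\item[{\it C3}$^*$.] A compactly supported distribution $P$ on $\mathscr B\times\Theta$ is determined by the function $v\mapsto\int g(v;\beta,\theta)\,dP$ on $\mathscr V$.
\end{itemize}
Unlike {\it C3}$^*$, condition {\it C3} does not require the distribution of $\theta$ to be identified.

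Write $\Omega(\beta,G)$ for the matrix in (\ref{Omega}) at $m=m_{\beta,G}$. We call $(\beta,G)$ {\it regular} if $\Omega(\beta,G)$ is nonsingular and if $m_{\beta',G'}=m_{\beta,G}$ implies $\beta'=\beta$. The first theorem is the core of the paper.

\

\noindent{\bf Theorem 3.1.} {\it Assume C2 and C3, and take $A=A_N$. For every sufficiently large $N$ there are a closed Lebesgue null set $\mathscr Z\subset\mathscr B$ and a distribution $G_*$ with a finite number $k_0$ of atoms such that, for every $\beta\notin\mathscr Z$:

(a) For every $G$, the pair $(\beta,(1-t)G+tG_*)$ is regular for all but at most $2p$ values of $t\in[0,1]$. The distributions $G$ for which $(\beta,G)$ is regular form a set that is weakly open and dense in total variation.

(b) For every $k\ge k_0$, the pair $(\beta,G)$ is regular for Lebesgue almost every choice of the locations and weights of a distribution $G$ with $k$ atoms.}

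\

\noindent{\bf Remark 3.1.} {\it The proof compares two growth rates. The space $S_N$ is generated by varying $\theta$ alone. By C3, letting $\beta$ vary along an arc adds one full dimension of parameters. By C2, this extra dimension is already visible in derivatives with respect to $v$ of proportional order. Hence $S_N$ must move with $\beta$. We give no bound on $N$. A given $N$ qualifies as soon as $\Omega$ is nonsingular at one pair with finitely many atoms, and this can be checked without data.}

\

The next two lemmas turn regularity into a limit law. They use only {\it C1} and the analyticity of $g$. The first adapts standard results on series regression (Newey, 1997) to the group-average. From now on $m_n=m_{\beta_n,G_n}$, and $\rho_n$ denotes $n^{-1/2}$ times a power of $\log n$ that may change from line to line.

\

\noindent{\bf Lemma 3.2.} {\it Under C1, for each fixed $N$, $\sup_{\mathscr V_0}\|J_N(\widehat m-m_n)\|_2=O_p(\rho_n)$. If $q_n$ is a uniformly convergent sequence of continuous functions vanishing outside $\mathscr V_0$, then}
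$$\int q_n(\widehat m-m_n)\,dv=\frac1n\sum_{i=1}^n\frac{q_n(V_i)}{f(V_i)}\{Y_i-m_n(V_i)\}+o_p(n^{-1/2}).$$

Let $\Omega$ and $q$ be evaluated at $(\beta^0,m_{\beta^0,G^0})$. Put $w=q/f$ on $\mathscr V_0$ and $w=0$ elsewhere, and define
\begin{align*}
\Psi&=E\Big[w(V_1)w(V_1)^T\int\{g(V_1;\beta^0,\theta)-m_{\beta^0,G^0}(V_1)\}^2dG^0(\theta)\Big],\\
\Phi_n&=\frac1n\sum_{i=1}^nE\big[w(V_i)w(V_i)^T\epsilon_i^2\big].
\end{align*}

\noindent{\bf Lemma 3.3.} {\it Assume C1, and let $A$ be any eliminator for which $(\beta^0,G^0)$ is regular. Then $\widehat\beta-\beta_n=O_p(n^{-1/2})$. If also $\Phi_n\to\Phi$, then
\begin{equation}\label{clt}
\sqrt n(\widehat\beta-\beta_n)\stackrel{D}\longrightarrow N\big(0,\Omega^{-1}(\Psi+\Phi)\Omega^{-1}\big),
\end{equation}
and (\ref{sand}) is consistent for the covariance matrix.}

\

Theorem 3.1 and Lemma 3.3 together give the main result.

\

\noindent{\bf Theorem 3.4.} {\it Assume C1, C2 and either C3 or C3$^*$, and take $A=A_N$ with $N$ fixed and sufficiently large. For every $\beta^0$ outside a closed null set, and every $G^0$ in a weakly open dense set that depends on $\beta^0$, we have $\widehat\beta-\beta_n=O_p(n^{-1/2})$. If $\Phi_n$ converges, then (\ref{clt}) holds and (\ref{sand}) is consistent.}

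\

\noindent{\bf Remark 3.2.} {\it (1) The covariance has the form found by Lin, Lu and Lin (2017) for the linear model: $\Psi$ comes from heterogeneity and $\Phi$ from noise. The number of distinct $\theta_i$ is unrestricted. Condition C3 is sufficient but not necessary, as the linear model shows.

(2) Both exceptional sets are needed. The function $g=\exp\{x(\beta^3-\theta)^3+z\theta\}$ satisfies C2, and it satisfies C3$^*$ by uniqueness of Laplace transforms. Take bounded covariates and standard normal errors. If $\beta=0$, or if all $\theta_i$ equal $\beta^3$, a change of $o(n^{-1/6})$ in $\beta$ changes each mean by $o(n^{-1/2})$. Such a change cannot be detected even when the $\theta_i$ are known.}

\

Theorem 3.1 concerns only the function $g$, so it also applies when $g$ is a likelihood.

\

\noindent{\bf Corollary 3.5.} {\it Suppose that only independent vectors $V_i$ are observed, that $V_i$ has density $g(\cdot\,;\beta_n,\theta_i)$ on $\mathscr V_0$, and that the parameters are as in C1. In Step 1 define $\widehat m\in\mathscr P_n$ by $\int\widehat mP\,dv=n^{-1}\sum_iP(V_i)$ for all $P\in\mathscr P_n$. Under C2 and C3, and for $N$ and $(\beta^0,G^0)$ as in Theorem 3.4, (\ref{clt}) holds with $\Psi+\Phi$ replaced by $\int qq^Tm_{\beta^0,G^0}\,dv$.}

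\

Finally, holonomy cannot be weakened to analyticity, and {\it C3} cannot be weakened to identification of $\beta$.

\

\noindent{\bf Theorem 3.6.} {\it Let $Y_i$ be binary and $V_i$ uniform on $\mathscr V_0$. Consider the models

(a) $g=v^\theta e^{\beta v}$, with $\mathscr V=\Theta=(0,1)$ and $\mathscr B=(-\infty,0)$;

(b) $g=F(\beta v+\theta)$, with $F$ the standard normal distribution function, $\mathscr V=\Theta=\mathbb R$ and $\mathscr B=(0,\infty)$.

\noindent Model (a) satisfies C3$^*$. Model (b) satisfies C2, and in it $m_{\beta,G}$ determines $\beta$. In both models, for every interior point $\beta^0$ of $\mathscr B_0$, every $G^0$ and every estimator $\check\beta$, there are parameter sequences satisfying C1 along which $\sqrt n(\check\beta-\beta_n)$ is not bounded in probability.}

\section{Examples}

\subsection{Index models}

Let $v=(x_1,z_1,\cdots,x_J,z_J)$ and
\begin{equation}\label{index}
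g=F(x_1^T\beta+z_1^T\theta,\cdots,x_J^T\beta+z_J^T\theta).
\end{equation}

\noindent{\bf Corollary 4.1.} {\it Let $F$ be analytic on $\mathbb R^J$, holonomic and not a polynomial. Suppose that the first coordinate of $\beta$ is positive on $\mathscr B$. Then (\ref{index}) satisfies C2 and C3$^*$. If $g$ is multiplied by a further heterogeneous parameter, then C2 and C3 still hold. Under C1, Theorem 3.4 applies in both cases.}

\

For $J=1$ this covers the probit, Student and Cauchy links, log-linear regression and the Tobit mean. The whole vector $\beta$ is estimated, including its length. For general $J$ it covers every nonconstant function $F(u)=P(u+e\in S)$, where $e$ has a known nondegenerate normal distribution and $S$ is a known set described by polynomial inequalities. Such a function is analytic and bounded, and it is holonomic because it is the integral of the holonomic Gaussian kernel over such a set (Oaku, 2013). Probabilities of choices and rankings under normal utility shocks are of this form.

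\subsection{Multinomial probit with unknown covariance}

Suppose that customer $i$ gives product $j=1,\cdots,J$ the utility
$$-C_{ij}+\alpha_j+X_{ij}^Tb+Z_{ij}^T\theta_i+e_{ij}.$$
Here $C_{ij}$ is the price, whose coefficient fixes the scale. The error vector $e_i\sim N(0,\Sigma)$ is independent of the covariates, and $\Sigma$ is positive definite. The homogeneous parameter is $\beta=(\alpha,b,\Sigma)$. Let $Y_i=1$ if all utilities are negative, so that nothing is bought, and $Y_i=0$ otherwise. This is model (\ref{model}) with $v=(c,x,z)$.

\

\noindent{\bf Theorem 4.2.} {\it In this model every $m=m_{\beta,G}$ satisfies
\begin{equation}\label{mnp}
\sum_{j,l}\Sigma_{jl}\,\partial_{c_j}\partial_{c_l}m+\sum_j(c_j-\alpha_j-x_j^Tb)\,\partial_{c_j}m+\sum_jz_j^T\nabla_{z_j}m=0.
\end{equation}
For the eliminator given by (\ref{mnp}), every pair $(\beta,G)$ is regular. Under C1 the conclusions of Lemma 3.3 therefore hold without an exceptional set. They also hold for the unconstrained minimizer of (\ref{crit}).}

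\

Equation (\ref{mnp}) is affine in $(\alpha,b,\Sigma)$. The unconstrained estimator thus consists of two linear least squares fits, and it never evaluates a multivariate normal probability.

\

\leftline{\Large\bf References}

\begin{description}
\item Arga\~naraz, F. and Escanciano, J. C. (2025). Debiased machine learning for unobserved heterogeneity: high-dimensional panels and measurement error models. arXiv:2507.13788.

\item Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. {\it Publ. Math. IH\'ES}, {\bf 67}, 5-42.

\item Bonhomme, S. (2012). Functional differencing. {\it Econometrica}, {\bf 80}, 1337-1385.

\item Bre\v sar, M. and \v Semrl, P. (1999). On locally linearly dependent operators and derivations. {\it Trans. Amer. Math. Soc.}, {\bf 351}, 1257-1275.

\item Chamberlain, G. (2010). Binary response models for panel data: identification and information. {\it Econometrica}, {\bf 78}, 159-168.

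\item Escanciano, J. C. (2023). Irregular identification of structural models with nonparametric unobserved heterogeneity. {\it Journal of Econometrics}, {\bf 234}, 106-127.

\item Fox, J. T., Kim, K., Ryan, S. P. and Bajari, P. (2012). The random coefficients logit model is identified. {\it Journal of Econometrics}, {\bf 166}, 204-212.

\item Fox, J. T., Kim, K. and Yang, C. (2016). A simple nonparametric approach to estimating the distribution of random coefficients in structural models. {\it Journal of Econometrics}, {\bf 195}, 236-254.

\item Frisch, J. (1967). Points de platitude d'un morphisme d'espaces analytiques complexes. {\it Invent. Math.}, {\bf 4}, 118-138.

\item Gaillac, C. and Gautier, E. (2021). Nonparametric classes for identification in random coefficients models when regressors have limited variation. arXiv:2105.11720.

\item Gugushvili, S. and Klaassen, C. A. J. (2012). $\sqrt n$-consistent parameter estimation for systems of ordinary differential equations: bypassing numerical integration via smoothing. {\it Bernoulli}, {\bf 18}, 1061-1098.

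\item Kashaev, N. (2023). Identification and estimation of multinomial choice models with latent special covariates. {\it Journal of Business \& Economic Statistics}, {\bf 41}, 695-707.

\item Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. {\it Ann. Math. Statist.}, {\bf 27}, 887-906.

\item Lin, L., Lu, J. and Lin, C. (2017). Group-average and convex clustering for partially heterogeneous linear regression. arXiv preprint.

\item Lipshitz, L. (1988). The diagonal of a D-finite power series is D-finite. {\it Journal of Algebra}, {\bf 113}, 373-378.

\item Lipshitz, L. (1989). D-finite power series. {\it Journal of Algebra}, {\bf 122}, 353-373.

\item Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. {\it J. Amer. Statist. Assoc.}, {\bf 112}, 410-423.

\item Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators. {\it Journal of Econometrics}, {\bf 79}, 147-168.

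\item Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. {\it Econometrica}, {\bf 16}, 1-32.

\item Oaku, T. (2013). Algorithms for integrals of holonomic functions over domains defined by polynomial inequalities. {\it Journal of Symbolic Computation}, {\bf 50}, 1-27.

\item Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. {\it Econometrica}, {\bf 57}, 1403-1430.

\item Shidlovskii, A. B. (1989). {\it Transcendental Numbers}. de Gruyter, Berlin.

\item van der Vaart, A. W. (1996). Efficient maximum likelihood estimation in semiparametric mixture models. {\it Ann. Statist.}, {\bf 24}, 862-878.

\item Zeilberger, D. (1990). A holonomic systems approach to special functions identities. {\it J. Comput. Appl. Math.}, {\bf 32}, 321-368.
\end{description}

\section{Appendix: Proofs}

A nonzero analytic function on a connected open set vanishes only on a null set. Applied to minors, this shows that a family of vectors depending analytically on a point has maximal rank almost everywhere. We use both facts freely.

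\

\noindent{\bf Lemma 5.1.} {\it Let $f_1,\cdots,f_r$ be analytic on an open convex set $U$. Almost every $u\in U$ has the following property for every integer $L\ge0$. If $P_1,\cdots,P_r$ are polynomials of degree at most $L$, and all derivatives of $\sum_lP_lf_l$ of order less than $r(L+1)$ vanish at $u$, then $\sum_lP_lf_l\equiv0$.}

\

\noindent{\it Proof.} Fix $L$ and a direction $e$. Call $u$ bad if, for some function of the stated form, the derivatives in direction $e$ at $u$ vanish for all orders less than $r(L+1)$ but not for all orders. This condition compares ranks of continuous matrices, so the bad set is Borel.

Restricted to a line parallel to $e$, the functions form a space of analytic functions on an interval, of dimension $k\le r(L+1)$. If $k=0$, the line has no bad point. Otherwise the Wronskian of a basis is a nonzero analytic function, and it vanishes at every bad point. So each such line contains only countably many bad points, and the bad set is null by Fubini's theorem.

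Remove the bad sets for all $L$ and for a countable dense set of directions. At a remaining point $u$, a function as in the statement vanishes on a dense set of lines through $u$, and hence on $U$. $\Box$

\

\noindent{\it Proof of Theorem 3.1.} The proof has five steps.

{\it Step 1: comparing derivatives in $v$ with derivatives in $\theta$.} By {\it C2}, some partial derivatives $g_1=g,g_2,\cdots,g_r$ form a basis, over the rational functions, for all derivatives of $g$. Choose a nonzero polynomial $\Delta(v,\beta,\theta)$ such that $\Delta$ times any first derivative of any $g_l$ is a combination of $g_1,\cdots,g_r$ with polynomial coefficients. Let $c$ bound the degrees of $\Delta$ and of these coefficients. By induction, every derivative $\partial^ag$ of order at most $N$ in $(v,\beta,\theta)$ satisfies
\begin{equation}\label{normal}
\Delta^N\partial^ag=\sum_{l=1}^rP_lg_l,\qquad\deg P_l\le cN.
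\end{equation}
Put $C=r(c+1)$, so that $r(cN+1)\le CN$ for $N\ge1$. Define
$$s_N=\max_{\beta,\theta}\dim\spn\{\partial_\theta^bg(\cdot\,;\beta,\theta):|b|\le N\},$$
where the span is taken among functions of $v$. We claim that
\begin{equation}\label{rs}
r_N\le s_{CN}\quad\mbox{and}\quad1\le s_N\le(N+1)^d.
\end{equation}
The second statement is clear. For the first, choose $(v,\beta)$ with $\dim S_N(v,\beta)=r_N$ and $\Delta(v,\beta,\cdot)\not\equiv0$. The functions $\theta\mapsto\partial_v^ag(v;\beta,\theta)$, $|a|\le N$, span a space of dimension $r_N$. Multiply them by $\Delta^N$ and apply (\ref{normal}) and Lemma 5.1 in the variable $\theta$. At almost every $\theta$, an element of this space is then determined by its derivatives of order at most $CN$. At such a point the matrix $(\partial_v^a\partial_\theta^bg)_{|a|\le N,|b|\le CN}$ has rank $r_N$. Its columns are $J_N\partial_\theta^bg$, so its rank is at most $s_{CN}$. This proves (\ref{rs}).

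Let $s=\sup_Ns_N\le\infty$ and $p_*=\min(p,s)$. Let $\mathscr B_1$ be the set of $\beta$ such that $\Delta(\cdot,\beta,\cdot)\not\equiv0$ and, for every $N$, the maxima defining $r_N$ and $s_N$ are attained with this $\beta$. The complement of $\mathscr B_1$ is null.

{\it Step 2: C3 gives linear independence.} Take an arc with $\beta(0)\in\mathscr B_1$, and write $\tilde g(v;t,\theta)=g(v;\beta(t),\theta)$. Fix $N$. Choose multi-indices $b_1,\cdots,b_{s_N}$ of order at most $N$ such that the functions $e_l=\partial_\theta^{b_l}\tilde g$ of $v$ are linearly independent at some $(0,\theta)$. They are then independent for almost every $(t,\theta)$. We show that, for almost every $(t,\theta)$,
\begin{equation}\label{indep}
\partial_t^je_l\quad(0\le j\le N,\ 1\le l\le s_N)\quad\mbox{are linearly independent}.
\end{equation}

Otherwise their Gram matrix in $L^2(\mathscr V_0)$ is singular for all $(t,\theta)$. On some open box it has constant rank and a nowhere zero analytic null vector $(c_{jl}(t,\theta))$. The operator $L=\sum_{j,l}c_{jl}\partial_t^j\partial_\theta^{b_l}$ then satisfies $L\tilde g=0$ on this box, for all $v\in\mathscr V$. Let $k$ be its order in $t$. If $L1\not\equiv0$, shrink the box so that $L1$ has no zero, and replace $L$ by $\partial_t\circ(L1)^{-1}L$. This raises $k$ by one and divides the coefficients of highest order in $t$ by $L1$. In either case we now have $L\tilde g=0$ and $L1=0$. The terms of order $k$ in $t$ are $\sum_lc_l\partial_t^k\partial_\theta^{b_l}$, with $(c_l)\not\equiv0$.

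Let $\psi$ be smooth and compactly supported in the box, and let $L^*$ be the formal adjoint of $L$. The signed measure $L^*\psi\,dt\,d\theta$ has mass zero and integrates $\tilde g$ to zero. Unless it vanishes, it is a multiple of a difference $P-P'$ as in {\it C3}. Hence $\int\psi\,L(\varphi\tilde g)\,dt\,d\theta=0$ for every polynomial $\varphi(t)$. As $\psi$ is arbitrary, $L(\varphi\tilde g)=0$. Take $\varphi(t)=(t-t_0)^k$ and evaluate at $t=t_0$. This gives $\sum_lc_le_l=0$ throughout the box, which contradicts the independence of the $e_l$. Thus (\ref{indep}) holds.

{\it Step 3: the spaces $S_N$ move along the arc.} Let $\partial_h$ be the derivative in $\beta$ in direction $h$, and put
$$T_N(v,\beta,h)=(\partial_hA_N)M_N.$$
Differentiating (\ref{elim}) gives $(\partial_hA_N)J_Ng=-A_NJ_N\partial_hg$. Wherever $\dim S_N=r_N$, the kernel of $A_N$ is $S_N$, and so
\begin{equation}\label{rankT}
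\rank T_N(v,\beta,h)=\dim\big(S_N+\spn\{J_N\partial_hg:\theta\in\Theta\}\big)-\dim S_N.
\end{equation}
We show that no arc with $\beta(0)\in\mathscr B_1$ can satisfy
\begin{equation}\label{slow}
\rank T_N(v,\beta(t),\beta'(t))\le p_*-1\quad\mbox{for all }N,v,t.
\end{equation}

Suppose that one does. Fix $N\ge1$ and put $K=2CN$. Choose $(t_0,\theta_0)$ at which (\ref{indep}) holds and $\Delta(\cdot,\beta(t_0),\theta_0)\not\equiv0$. At this point the functions in (\ref{indep}) are linear combinations of derivatives of $g$ in $(\beta,\theta)$ of order at most $2N$. Apply (\ref{normal}) and Lemma 5.1, now in the variable $v$. For almost every $v$, the vectors $J_K\partial_t^je_l(v;t_0,\theta_0)$ are linearly independent. Fix such a $v$ that also satisfies $\dim S_K(v,\beta(0))=r_K$. Define
$$U_j(t)=\spn\{\partial_t^iJ_K\tilde g(v;t,\theta):i\le j,\ \theta\in\Theta\},\qquad u_j=\max_t\dim U_j(t).$$
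The space $U_N(t_0)$ contains the $\theta$-derivatives of its spanning vectors. Therefore $u_N\ge(N+1)s_N$.

Now work near a value of $t$ at which $U_0,\cdots,U_N$ all have maximal dimension. We have $u_0=r_K$, and $u_1-u_0\le p_*-1$ by (\ref{rankT}) and (\ref{slow}). The later increments are no larger. Indeed, choose a basis of $U_{j-1}(t)$ among its spanning vectors, and add $u_j-u_{j-1}$ spanning vectors to obtain a basis of $U_j(t)$. Every spanning vector of $U_j(t)$ is a combination of this basis with coefficients analytic in $t$. Differentiating shows that $U_{j+1}(t)$ is spanned by $U_j(t)$ and the derivatives of the added vectors. Hence $u_{j+1}-u_j\le u_j-u_{j-1}$. With (\ref{rs}) we obtain
$$(N+1)s_N\le r_K+N(p_*-1)\le s_{\kappa N}+N(p_*-1),\qquad\kappa=2C^2.$$
For large $N$ we have $s_N\ge p_*$, and thus $p_*-1\le(1-1/p_*)s_N$. It follows that
$$s_{\kappa N}\ge Ns_N/p_*\quad\mbox{for all large }N.$$
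Then $\log s_{\kappa^j}$ grows at least quadratically in $j$, whereas (\ref{rs}) allows only linear growth. So (\ref{slow}) is impossible.

{\it Step 4: all directions at once.} Let $E$ be the set of $(\beta,h)$ with $\|h\|_2=1$ and $\rank T_N(v,\beta,h)\le p_*-1$ for all $N$ and $v$. It is the common zero set of a family of analytic functions. Such a set is locally defined by finitely many members of the family (Frisch, 1967), and it is a countable union of analytic submanifolds (Bierstone and Milman, 1988).

Suppose that the projection of $E$ to $\mathscr B$ is not null. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. The implicit function theorem gives an analytic unit vector field $h(\beta)$ on an open set, with $(\beta,h(\beta))\in E$. A short integral curve of this field, started in $\mathscr B_1$, is an arc satisfying (\ref{slow}). This contradicts Step 3. We may therefore fix $\beta_*\in\mathscr B_1$ outside the projection of $E$.

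For each unit vector $h$ there are $N$ and $v$ with $\rank T_N(v,\beta_*,h)\ge p_*$. This inequality persists for nearby $h$, and if it holds for one $v$ then it holds for almost every $v$. For almost every $v$, formula (\ref{rankT}) is valid at $\beta_*$ for all $N$. Its right side is nondecreasing in $N$, because deleting the highest derivatives maps the quotient space of order $N+1$ onto that of order $N$. By compactness of the unit sphere, every sufficiently large $N$ satisfies
\begin{equation}\label{fast}
\max_v\rank T_N(v,\beta_*,h)\ge p_*\quad\mbox{for all unit vectors }h.
\end{equation}

{\it Step 5: mixing over $\theta$.} Fix such an $N$. Let $\mathscr W$ be the linear span of the functions $g(\cdot\,;\beta_*,\theta)$, $\theta\in\Theta_0$. Define linear maps on $\mathscr W$, with values in vector functions of $v$, by
$$\tau_hm=(\partial_hA_N)(\cdot,\beta_*)J_Nm.$$
By (\ref{fast}), each $\tau_h$ has rank at least $p_*$. We claim that some $m\in\mathscr W$ has $\tau_hm\ne0$ for all unit vectors $h$; compare Bre\v sar and \v Semrl (1999).

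Suppose first that $s\le p$. An analytic function is determined by its derivatives at one point, so $\dim\mathscr W\le\sup_jr_j\le s=p_*$. Each $\tau_h$ is then injective, and any nonzero $m$ will do.

Suppose next that $s>p$. By compactness there is a finite-dimensional subspace $W\subset\mathscr W$ on which every $\tau_h$ has rank at least $p$. Locally in $h$, the equation $\tau_hm=0$ implies $p$ independent linear equations for $m\in W$, with coefficients linear in $h$. Its solutions $(h,m)$ thus lie in a manifold of dimension $(p-1)+\dim W-p$. Their projection to $W$ is null, and the claim follows.

Write this function as $m=\sum_{j=1}^{k_0}\pi_jg(\cdot\,;\beta_*,\vartheta_j)$, with distinct $\vartheta_j\in\Theta_0$. Since $h^T\Omega h=\int\omega\|\tau_hm\|_2^2\,dv$ and $\tau_hm$ is analytic, $\Omega$ is nonsingular at $(\beta_*,m)$. So $\det\Omega$ is a nonzero homogeneous polynomial in $(\pi_j)$, and it is nonzero at some positive probability vector. This defines $G_*$. Put
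$$\mathscr Z=\{\beta:\det\Omega(\beta,G_*)=0\}.$$
This is the zero set of a nonzero analytic function, so it is closed and null.

Let $\beta\notin\mathscr Z$. Then $\det\Omega(\beta,(1-t)G+tG_*)$ is a polynomial in $t$ of degree at most $2p$ that is nonzero at $t=1$. Also, $\Omega(\beta,G)$ is weakly continuous in $G$. For $k\ge k_0$, the determinant is a nonzero analytic function of the $k$ locations and of the weights summing to one.

These facts give (a) and (b), once we check that nonsingularity implies the second requirement of regularity. Suppose that $m_{\beta',G'}=m_{\beta,G}$ with $\beta'\ne\beta$. Apply {\it C3} to the arc $\beta+t(\beta'-\beta)$, with $P=\delta_0\otimes G$, $P'=\delta_1\otimes G'$ and $\varphi(t)=1-t$. The result is $m_{\beta,G}=0$, and then $\Omega(\beta,G)=0$. $\Box$

\

\noindent{\it Proof of Lemma 3.2.} Let $\psi$ be the vector of an orthonormal basis of $\mathscr P_n$ in $L^2(f\,dv)$. By the Nikolskii and Markov inequalities, the length of $\psi$ and the supremum of $J_N\psi$ on $\mathscr V_0$ are bounded by powers of $\log n$. The functions $m_n$ extend holomorphically to a fixed complex neighbourhood of $\mathscr V_0$, with a uniform bound. Truncating their Chebyshev series gives $\bar m_n\in\mathscr P_n$ with $\sup_{\mathscr V_0}\|J_N(m_n-\bar m_n)\|_2=O(n^{-2})$. Put
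$$\Gamma=\frac1n\sum_i\psi(V_i)\psi(V_i)^T,\qquad\xi=\frac1n\sum_i\psi(V_i)\{Y_i-m_n(V_i)\}.$$
Here $E\Gamma=I$, and $E\xi=0$ by (\ref{avg}). The summands are independent, so computing variances gives $\Gamma-I=O_p(\rho_n)$ and $\xi=O_p(\rho_n)$. The normal equations read
$$\widehat m-\bar m_n=\psi^T\Gamma^{-1}\frac1n\sum_i\psi(V_i)\{Y_i-\bar m_n(V_i)\}.$$
Thus $J_N(\widehat m-m_n)=J_N(\psi^T\xi)+O_p(\rho_n^2)$ uniformly on $\mathscr V_0$, which proves the first assertion.

Let $w_n=q_n/f$, and let $\Pi_n$ be the projection onto $\mathscr P_n$ in $L^2(f\,dv)$. Then
$$\int q_n\psi^T\xi\,dv=\frac1n\sum_i(\Pi_nw_n)(V_i)\{Y_i-m_n(V_i)\}.$$
Polynomials are dense and $w_n$ converges, so $\Pi_nw_n-w_n\to0$ in $L^2(f\,dv)$. Replacing $\Pi_nw_n$ by $w_n$ changes the right side by a term that has variance $o(1/n)$ and, by (\ref{avg}), mean zero. $\Box$

\

\noindent{\it Proof of Lemma 3.3.} By Lemma 3.2, with probability tending to one $\widehat{\mathscr B}$ contains the ball of radius $n^{-1/3}$ about $\beta_n$. The set of pairs $(\beta,G)$ with $\beta\in\mathscr B_0$ is compact, and $m_{\beta,G}$ is continuous on it. By regularity, $\|m_{\beta,G}-m_{\beta^0,G^0}\|_{L^2(\mathscr V_0)}$ is bounded away from zero when $\beta$ stays away from $\beta^0$. Hence $\widehat\beta\to\beta^0$ in probability.

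Let $D_n,\Omega_n,q_n$ be evaluated at $(\beta_n,m_n)$. They converge uniformly to $D,\Omega,q$. Put $R(\beta)=A(\cdot,\beta)J_N\widehat m$. By (\ref{elim}) and Lemma 3.2, uniformly on $\mathscr V_0$,
\begin{align*}
R(\beta_n)&=A(\cdot,\beta_n)J_N(\widehat m-m_n)=O_p(\rho_n),\\
R(\widehat\beta)&=R(\beta_n)+\{D+o_p(1)\}(\widehat\beta-\beta_n).
\end{align*}
The criterion (\ref{crit}) is no larger at $\widehat\beta$ than at $\beta_n$, and $\Omega$ is nonsingular. It follows that $\widehat\beta-\beta_n=O_p(\rho_n)$. So $\widehat\beta$ is an interior minimizer with probability tending to one, and $\int\omega\{\partial_\beta R(\widehat\beta)\}^TR(\widehat\beta)\,dv=0$. Between $\beta_n$ and $\widehat\beta$ we have $\partial_\beta R=D_n+O_p(\rho_n)$. Expanding and then integrating by parts,
\begin{align*}
\Omega_n(\widehat\beta-\beta_n)&=-\int\omega D_n^TA(\cdot,\beta_n)J_N(\widehat m-m_n)\,dv+O_p(\rho_n^2)\\
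&=-\int q_n(\widehat m-m_n)\,dv+O_p(\rho_n^2).
\end{align*}
By Lemma 3.2, with $w_n=q_n/f$, the last line equals
$$-\frac1n\sum_iw_n(V_i)\{Y_i-m_n(V_i)\}+o_p(n^{-1/2}).$$
Each summand has mean $\int\omega D_n^TA\,J_N\{g(\cdot\,;\beta_n,\theta_i)-m_n\}\,dv=0$. The summands are independent, their fourth moments are bounded, and their average covariance is $\Psi+\Phi_n+o(1)$. This gives the rate, and Lyapunov's theorem gives (\ref{clt}).

Lemma 3.2, used with order $2N$, gives $\widehat\Omega-\Omega_n=O_p(\rho_n)$ and $\widehat q-q_n=O_p(\rho_n)$ uniformly. Since $\Gamma-I=O_p(\rho_n)$, also $\widehat w-\Pi_nw_n=O_p(\rho_n)$ uniformly. In the middle factor of (\ref{sand}) we may therefore replace $\widehat w$ and $\widehat m$ by $\Pi_nw_n$ and $m_n$. The resulting average has mean $\Psi+\Phi+o(1)$, and its entries have variance $O(\rho_n^2)$. $\Box$

\

\noindent{\it Proof of Theorem 3.4.} An arc is one-to-one, so under {\it C3}$^*$ the hypothesis of {\it C3} forces $P=P'$. Thus {\it C3} holds in either case. Now apply Theorem 3.1(a) and Lemma 3.3. $\Box$

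\

\noindent{\it Proof of Corollary 3.5.} Take $\psi$ and $\Pi_n$ with respect to Lebesgue measure on $\mathscr V_0$. Then $\widehat m=\psi^Tn^{-1}\sum_i\psi(V_i)$ has mean $\Pi_nm_n$, and $J_N(\Pi_nm_n-m_n)=o(1/n)$ uniformly. The variance bounds in the proof of Lemma 3.2 give $J_N(\widehat m-m_n)=O_p(\rho_n)$ uniformly, and
$$\int q_n(\widehat m-m_n)\,dv=\frac1n\sum_i\{q_n(V_i)-Eq_n(V_i)\}+o_p(n^{-1/2}).$$
By (\ref{elim}), $Eq_n(V_i)=0$. The average covariance of the summands is $\int q_nq_n^Tm_n\,dv$. The proof of (\ref{clt}) in Lemma 3.3 now applies without change. $\Box$

\

\noindent{\it Proof of Theorem 3.6.} In model (a), let a compactly supported signed measure $\nu$ satisfy $\int v^\theta e^{\beta v}d\nu=0$ on $\mathscr V$. The integral is an entire function of $\log v$. Adding $2\pi ik$ to $\log v$ gives $\int e^{2\pi ik\theta}v^\theta e^{\beta v}d\nu=0$ for every integer $k$. Trigonometric polynomials are dense among the continuous functions on a compact subset of $(0,1)$. Hence $\int\varphi(\theta)e^{\beta v}d\nu=0$ for all continuous $\varphi$ and all $v\in\mathscr V$. So $\nu=0$, and {\it C3}$^*$ holds.

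In model (b), the derivatives of $g$ are spanned over the polynomials by $F(\beta v+\theta)$ and $F'(\beta v+\theta)$. The function $m_{\beta,G}$ is the distribution function of an $N(0,\beta^{-2})$ variable plus an independent bounded variable. Suppose that two different values of $\beta$ gave the same function. Cancelling the smaller normal factor would leave a bounded distribution with a nondegenerate normal factor, which is impossible.

In both models the differences $g(\cdot\,;\beta^0,\theta)-g(\cdot\,;\beta^0,\theta')$, with $\theta,\theta'\in\Theta_0$, span a dense subspace of $L^2(\mathscr V_0)$. Indeed, a function $a$ orthogonal to all of them satisfies $\int a\,\partial_\theta g\,dv=0$ on $\Theta_0$, and uniqueness of Laplace transforms gives $a=0$. Let $\dot m=\partial_\beta m_{\beta,G^0}$ at $\beta^0$. By density, for large $n$ there are numbers $\eta_n\to0$ and $0\le L_n\le\log n$, with $\eta_n\ge1/\log n$, and distributions $H_n^\pm$ on $\Theta_0$ such that
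$$\|\dot m+L_n(m_{\beta^0,H_n^+}-m_{\beta^0,H_n^-})\|_{L^2(\mathscr V_0)}\le\eta_n.$$
Put $t_n=(n\eta_n)^{-1/2}$ and $G_n^\pm=(1-t_nL_n)G^0+t_nL_nH_n^\pm$. Taylor's formula gives
$$\|m_{\beta^0+t_n,G_n^+}-m_{\beta^0,G_n^-}\|_{L^2(\mathscr V_0)}\le t_n\eta_n+O\{t_n^2(1+L_n)\}=o(n^{-1/2}).$$

Compare two experiments. In the first, $\beta_n=\beta^0+t_n$ and the $\theta_i$ are drawn independently from $G_n^+$. In the second, $\beta_n=\beta^0$ and they are drawn from $G_n^-$. The success probabilities stay away from $0$ and $1$, so the squared Hellinger distance per observation is $o(1/n)$. The total variation distance between the two laws of the data therefore tends to zero. In at least one experiment,
$$P(|\check\beta-\beta_n|\ge t_n/2)\ge1/2-o(1).$$
In both experiments, $G_n\to G^0$ weakly in probability. Conditioning on the $\theta_i$, we can thus select fixed values with $G_n\to G^0$ for which the displayed probability is at least $1/3$ for large $n$. Since $\sqrt n\,t_n\to\infty$, the proof is complete. $\Box$

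\

\noindent{\it Proof of Corollary 4.1.} The derivatives of $g$ are polynomial combinations of derivatives of $F$ evaluated at the indices. The indices fill an open subset of $\mathbb R^J$, so the rational relations among the derivatives of $F$ remain valid after substitution. This gives {\it C2}.

For almost every $a\in\mathbb R^J$, the function $u\mapsto F(ua)$ is not a polynomial, and it is holonomic by the analogue of (\ref{normal}) for $F$. Fix such an $a$. The Taylor coefficients at zero satisfy a linear recurrence with polynomial coefficients, whose leading coefficient has finitely many roots. A sufficiently long and late run of zeros would force all subsequent Taylor coefficients to vanish. Hence the set $\mathscr K$ of positive indices with nonzero Taylor coefficient has bounded gaps, and $\sum_{k\in\mathscr K}1/k=\infty$.

Let $\nu$ be a compactly supported signed measure in $\gamma=(\beta,\theta)$ with $\int g\,d\nu=0$ on $\mathscr V$. By analyticity this holds for all $v$. Setting $(x_j,z_j)=ua_jy$ and expanding in $u$ gives $\int(y^T\gamma)^kd\nu=0$ for all $k\in\mathscr K$ and $y\in\mathbb R^{p+d}$. For $y$ near the first coordinate vector, $y^T\gamma$ is positive on the support of $\nu$. By M\"untz's theorem, the powers with exponents in $\mathscr K$ span a dense subspace of the continuous functions on any compact interval in $(0,\infty)$. Thus $\int\exp(y^T\gamma)\,d\nu=0$ for an open set of $y$, and $\nu=0$. This proves {\it C3}$^*$.

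Finally, let $g$ be multiplied by a heterogeneous parameter $\vartheta$. Condition {\it C2} is preserved. Under the hypothesis of {\it C3}, the preceding paragraph shows that the image of $\vartheta\,d(P-P')$ in $(\beta(t),\theta)$ is zero. Because the arc is one-to-one, its image in $(t,\theta)$ is zero as well. This gives {\it C3}. $\Box$

\

\noindent{\it Proof of Theorem 4.2.} Let $F_\Sigma$ be the $N(0,\Sigma)$ distribution function. Then $g=F_\Sigma(u)$, where $u_j=c_j-\alpha_j-x_j^Tb-z_j^T\theta$. Differentiate $F_{t\Sigma}(u)=F_\Sigma(u/\sqrt t)$ at $t=1$ and use the heat equation. This gives
$$\sum_{j,l}\Sigma_{jl}\partial_j\partial_lF_\Sigma+\sum_ju_j\partial_jF_\Sigma=0.$$
Now $\partial_{c_j}g=\partial_jF_\Sigma$ and $z_j^T\nabla_{z_j}g=-(z_j^T\theta)\partial_jF_\Sigma$. Hence $g$ satisfies (\ref{mnp}), and so does $m_{\beta,G}$.

Suppose that $\Omega(\beta,G)h=0$ for $h=(\dot\alpha,\dot b,\dot\Sigma)$, with $\dot\Sigma$ symmetric. Then, on $\mathscr V_0$,
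\begin{equation}\label{null}
\sum_{j,l}\dot\Sigma_{jl}\,\partial_{c_j}\partial_{c_l}m-\sum_j(\dot\alpha_j+x_j^T\dot b)\,\partial_{c_j}m=0.
\end{equation}
Fix $(x,z)$. By analyticity, (\ref{null}) holds for all $c\in\mathbb R^J$. As a function of $c$, $m$ is the distribution function of a normal vector plus an independent bounded vector. Apply $\partial_{c_1}\cdots\partial_{c_J}$ to (\ref{null}) and take Fourier transforms. The polynomial symbol of the operator, multiplied by a characteristic function, vanishes identically. A characteristic function is nonzero near the origin, so the symbol is zero. Thus $\dot\Sigma=0$ and $\dot\alpha_j+x_j^T\dot b=0$ for all $j$. Since $x$ ranges over a box, $h=0$.

If $m_{\beta',G'}=m_{\beta,G}$, subtracting the two versions of (\ref{mnp}) gives (\ref{null}) with $h=\beta'-\beta$. Hence $\beta'=\beta$. Every pair is therefore regular, and Lemma 3.3 applies.

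The criterion (\ref{crit}) is quadratic in $\beta$, with Hessian $2\widehat\Omega$. With probability tending to one, this Hessian is positive definite and $\widehat\beta$ is a stationary point. On that event $\widehat\beta$ equals the unconstrained minimizer. $\Box$

\end{document}
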